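# Jamming-resistant Spectrum Access in Cognitive Radio Networks: A Short Regret Proof and a Correction to the Reward Distance Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Su, Ren and Xing proposed an anti-jamming protocol in which a secondary sender and receiver each run a non-stochastic bandit algorithm. Their main theorem asserts that the rewards of the two best fixed strategies differ by $O(\sqrt T)$ after $T$ timeslots, with high probability. They derive it from a regret bound for each party. We give a short proof of both regret bounds, for the same protocol and parameters, against any jammer that cannot see the users' current random choices. The proof needs no second-moment estimate for the weights and no separate analysis of intermittent sensing.

The step from regret to reward distance, however, is invalid, and the theorem is false in the stated generality. With the original parameters, four channels, two sender radios and one receiver radio, a jammer that switches once makes the distance linear in $T$. We prove the distance bound with an added term, which vanishes whenever the protocol outperforms neither best fixed strategy. We also prove it without that term when the parties have equally many radios and use identical updates.

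## I. Introduction

Opportunistic spectrum access lets secondary users transmit on channels that the primary users have left idle. A jammer can defeat any predictable rule for choosing these channels. Wang, Su, Ren and Xing [11] therefore let the sender and the receiver choose at random, with probabilities learned from past receptions.

Suppose that there are $n$ channels, that the parties have $k_s$ and $k_r$ radios, and that the sender is active in each timeslot with probability $\varepsilon$. Let $G_T^{max}(s)$ and $G_T^{max}(r)$ be the rewards of their best fixed strategies in hindsight, and put $k=\max\{k_s,k_r\}$. Theorem 1 of [11] asserts that, with probability at least $1-\delta$, the normalized difference of these rewards is $O(1/\sqrt T)$. Its explicit form is

$$
|G_T^{max}(s)-G_T^{max}(r)|\le \frac{20k}{\sqrt\varepsilon}\sqrt{Tn\ln n}. \tag{1}
$$

The theorem also bounds the time and space used by each party.

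The argument in [11] bounds the receiver's regret, states a similar bound for the sender, and infers (1) because both parties collect the same reward. That inference also needs *lower* bounds on the regrets, and the regret of this protocol can be negative and linear in $T$. **We therefore do not prove (1) as stated: we show that it is false.** Our results are the following.

1. We give a simpler proof of the two regret bounds, with constants no larger than those of [11] and with the dependence on $\delta$ made explicit. We also prove the complexity bounds. This yields the distance bound with a correction term, for all $k_s$, $k_r$ and $\varepsilon$ (Theorem 1).

2. When $k_s=k_r$ and the parties use identical updates, we prove the distance bound without correction, in a few lines (Theorem 2).

3. For $n=4$, $k_s=2$, $k_r=1$, $\varepsilon=1$ and the parameters of [11], we show that the correction cannot be dropped (Theorem 3).

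Section II fixes the model, and Section III compares our argument with earlier ones. Section IV recalls the protocol. All proofs are in Section V, and Section VI lists the cases left open.

## II. Problem Statement

### A. System Model

The channels are $f\in\{1,\dots,n\}$, and $1\le k_s,k_r<n$. Put $a_{f,t}=1$ if channel $f$ is *usable* in timeslot $t$, meaning that it is idle, would be sensed idle, and is not jammed. Otherwise put $a_{f,t}=0$.

The sender draws a set $I_t^s$ of $k_s$ channels, and the receiver draws a set $I_t^r$ of $k_r$ channels, each with fresh private randomness. Write

$$s_{f,t}=\mathbf 1\{f\in I_t^s\},\qquad r_{f,t}=\mathbf 1\{f\in I_t^r\}.$$

The sender is active if $R_t=1$ and silent otherwise. The $R_t$ are independent Bernoulli variables with mean $\varepsilon\in(0,1]$, independent of all other sources of randomness. A packet is delivered on $f$ exactly when $R_ta_{f,t}s_{f,t}r_{f,t}=1$. As in [11], an acknowledgement informs the sender of every delivery.

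### B. Adversary Model

We use the non-stochastic model in which [11] carries out its analysis. The vector $(a_{f,t})_f$ may depend arbitrarily on earlier timeslots and on the environment's own randomness. It may not depend on the users' current or future draws, including $R_t$. This covers Markov primary users, sensing errors, and the static, random, myopic and adaptive jammers of [11].

## III. Related Work

**High-probability regret bounds.** The receiver's algorithm is that of György, Linder, Lugosi and Ottucsák [8], which extends Exp3.P of Auer et al. [2]. The proof in [11] follows [8], the closest earlier work. That proof expands the exponential to second order and estimates a first and a second moment. It then uses a covering set to bound the accumulated second moments by the best estimated reward, and absorbs the result into the other side of the inequality. The streamlined single-arm proof in [5] has the same structure. Neu [9] gives a clean analysis of a different algorithm, but keeps a second-order term and controls it by a second use of concentration.

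Our proof replaces the expansion, the moment estimates and the absorption by one inequality per channel, (6) below. The scalar bound behind it is equivalent to $x/(1+x/2)\le\ln(1+x)$, which Neu uses for concentration. We apply it to the weight update, where the forced exploration cancels the extra term in the denominator. The total-weight potential and the supermartingale are standard [2], [8], and our convexity step plays the role of the quadratic-mean step in [8].

**Intermittent sensing and implementation.** The sender's algorithm is the label efficient variant from [8], where it has its own analysis. Here it reduces to the receiver's algorithm on the active timeslots. The dynamic program is that of [8], [10], [11]. The recent work [4] treats the different problem in which only the total reward of a chosen set is observed.

**Negative regret.** With full information, exponential weights with a fixed learning rate has nonnegative regret [6], [7]. In contrast, Audibert and Bubeck [1] showed that the biased estimates of Exp3.P let it track a changing best arm. This known effect drives our counterexample, for which we give a direct proof.

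## IV. Anti-jamming Opportunistic Spectrum Access

### A. Bandit Formulation

Each party's reward on a channel is what it would collect by choosing that channel:

$$
g^s_{f,t}=R_ta_{f,t}r_{f,t},\qquad g^r_{f,t}=R_ta_{f,t}s_{f,t}.
$$

Both parties thus collect the same total, as required in [11]:

$$\widehat G_T=\sum_{t=1}^T\sum_{f=1}^n R_ta_{f,t}s_{f,t}r_{f,t}.$$

The best fixed strategies earn

$$
G_T^{max}(s)=\max_{|i|=k_s}\sum_{t=1}^T\sum_{f\in i}g^s_{f,t},\qquad
G_T^{max}(r)=\max_{|i|=k_r}\sum_{t=1}^T\sum_{f\in i}g^r_{f,t}.
$$

### B. The Protocol

Both sides of Algorithm 2 in [11] are instances of the following *learner*. Its strategies are the $\kappa$-element sets of channels, and its parameters are $\eta>0$, $\beta\in(0,1]$ and $\gamma\in(0,1/2]$. It fixes a family $\mathcal C$ of $\lceil n/\kappa\rceil$ strategies covering all channels.

The learner keeps positive channel weights $w_{f,t}$, which define

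$$
w_{i,t}=\prod_{f\in i}w_{f,t},\qquad W_t=\sum_iw_{i,t},\qquad
\pi_{i,t}=\frac{w_{i,t-1}}{W_{t-1}},\qquad \mu_{f,t}=\sum_{i\ni f}\pi_{i,t}.
$$

In round $t$ it draws $I_t$ from $\pi_{\cdot,t}$ with probability $1-\gamma$, and uniformly from $\mathcal C$ otherwise. The probability $q_{f,t}$ of choosing channel $f$ therefore satisfies

$$
q_{f,t}-\frac{\gamma}{|\mathcal C|}\ge(1-\gamma)\mu_{f,t}>0. \tag{2}
$$

After observing the rewards $g_{f,t}$ for $f\in I_t$, it sets, for every $f$,

$$
y_{f,t}=g_{f,t}\mathbf 1\{f\in I_t\}+\beta,\qquad
g'_{f,t}=\frac{y_{f,t}}{q_{f,t}},\qquad
w_{f,t}=w_{f,t-1}e^{\eta g'_{f,t}}. \tag{3}
$$

Both parties start with unit weights. The receiver uses (3) as written, and the sender multiplies $g'_{f,t}$ by $R_t/\varepsilon$. For $\delta\in(0,1)$ and $L=\ln(2n/\delta)$, the parameters of [11] are

$$
\begin{aligned}
\eta^r&=\sqrt{\frac{\ln n}{4Tn}},&\gamma^r&=2n\eta^r,&\beta^r&=\sqrt{\frac{k_r\ln(n/\delta)}{nT}},\\
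\eta^s&=\sqrt{\frac{\varepsilon\ln n}{4Tn}},&\gamma^s&=\frac{2n\eta^s}{\varepsilon},&\beta^s&=\sqrt{\frac{k_sL}{nT\varepsilon}}.
\end{aligned} \tag{4}
$$

Whenever we use (4), we assume that $T$ is large enough to make these valid inputs, that is, $\beta^s,\beta^r\le1$ and $\gamma^s,\gamma^r\le1/2$.

## V. Performance Analysis

**Definition 1.** The *reward distance* is $\Delta_T=G_T^{max}(s)-G_T^{max}(r)$. The *surplus* of the protocol is

$$U_T=\max\bigl\{0,\ \widehat G_T-G_T^{max}(s),\ \widehat G_T-G_T^{max}(r)\bigr\}.$$

### A. Regret, Distance and Complexity

**Theorem 1.** *Use the parameters (4), and put*

$$B(\kappa)=3\kappa\sqrt{Tn\ln n}+\tfrac32\sqrt{\kappa nTL}.$$

*With probability at least $1-\delta$,*

$$
G_T^{max}(r)-\widehat G_T\le B(k_r),\qquad
G_T^{max}(s)-\widehat G_T\le \frac{B(k_s)}{\sqrt\varepsilon},\qquad
|\Delta_T|\le\frac{B(k)}{\sqrt\varepsilon}+U_T.
$$

*A party with $\kappa$ radios needs $O(\kappa nT)$ operations on real numbers and stores $O(\kappa n)$ numbers.*

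Both regret bounds come from one statement about a single learner. Write $g_{i,t}=\sum_{f\in i}g_{f,t}$, and define $g'_{i,t}$ in the same way.

**Lemma 1.** *Run the learner for $m$ rounds from any positive weights, with $\gamma\ge2n\eta$. Suppose that each reward vector lies in $[0,1]^n$ and is fixed before the draw of its round. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$, every strategy $i$ satisfies*

$$
\sum_{t=1}^m(g_{i,t}-g_{I_t,t})\le(\gamma\kappa+n\beta)m+\frac1\eta\ln\frac1{\pi_{i,1}}+\frac{\kappa}{2\beta}\ln\frac n\alpha. \tag{5}
$$

*Proof:* We first bound the growth of the total weight, omitting the index $t$ where possible. Since $j!\ge2^{j-1}$, the exponential series gives $e^z-1\le z/(1-z/2)$ for $0\le z<2$. Since $y_f\le2$ and $\kappa|\mathcal C|\le2n$, we have $\kappa\eta y_f/2\le\gamma/|\mathcal C|$. Taking $z=\kappa\eta y_f/q_f$ and using (2), we get

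$$
e^{\kappa\eta g'_f}-1\le\frac{\kappa\eta y_f}{q_f-\kappa\eta y_f/2}\le\frac{\kappa\eta y_f}{(1-\gamma)\mu_f}. \tag{6}
$$

By convexity, $e^{\eta g'_i}\le\frac1\kappa\sum_{f\in i}e^{\kappa\eta g'_f}$. Hence

$$
\frac{W_t}{W_{t-1}}-1=\sum_i\pi_i\bigl(e^{\eta g'_i}-1\bigr)
\le\frac1\kappa\sum_f\mu_f\bigl(e^{\kappa\eta g'_f}-1\bigr)
\le\frac{\eta\,(g_{I_t,t}+n\beta)}{1-\gamma}.
$$

Apply $\ln x\le x-1$ and sum over $t$. Because $W_m/W_0\ge\pi_{i,1}\exp(\eta\sum_tg'_{i,t})$, every run satisfies

$$
(1-\gamma)\sum_tg'_{i,t}\le\sum_tg_{I_t,t}+n\beta m+\frac1\eta\ln\frac1{\pi_{i,1}}. \tag{7}
$$

We next compare $g'$ with $g$. Condition on the past and on the current rewards. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
\mathbb E\,e^{-2\beta g_f\mathbf 1\{f\in I_t\}/q_f}\le1-2\beta g_f+\frac{2\beta^2}{q_f}\le e^{-2\beta g_f+2\beta^2/q_f}.
$$

This says that $\mathbb E\,e^{2\beta(g_f-g'_f)}\le1$. Iterating over the rounds, $\exp(2\beta\sum_t(g_{f,t}-g'_{f,t}))$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\alpha$,

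$$
\sum_tg_{f,t}\le\sum_tg'_{f,t}+\frac1{2\beta}\ln\frac n\alpha\qquad\text{for all }f.
$$

Sum over $f\in i$, multiply by $1-\gamma$, and apply (7). Adding $\gamma\sum_tg_{i,t}\le\gamma\kappa m$ gives (5). ∎

*Proof of Theorem 1:* We apply Lemma 1 to each party with $\alpha=\delta/2$. Unit initial weights give $\ln(1/\pi_{i,1})=\ln\binom n\kappa\le\kappa\ln n$.

*Receiver.* Take $m=T$ and put $x=\sqrt{\ln(n/\delta)}$. The right side of (5) is at most

$$3k_r\sqrt{Tn\ln n}+\sqrt{k_rnT}\Bigl(x+\frac L{2x}\Bigr).$$

We have $\sqrt{L/2}\le x\le\sqrt L$, and $x+L/(2x)$ increases on this interval. The regret is therefore at most $B(k_r)$.

*Sender.* Condition on $R_1,\dots,R_T$. A silent timeslot carries no reward and leaves the sender's weights unchanged. On the $m\le T$ active timeslots, the sender is exactly the learner with $\eta=\eta^s/\varepsilon$ and $\gamma=2n\eta$. By (5), its regret is at most

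$$
\Bigl(\frac1{\sqrt\varepsilon}+2\sqrt\varepsilon\Bigr)k_s\sqrt{Tn\ln n}
+\Bigl(\frac1{\sqrt\varepsilon}+\frac{\sqrt\varepsilon}2\Bigr)\sqrt{k_snTL}
\le\frac{B(k_s)}{\sqrt\varepsilon}.
$$

*Distance.* When both regret bounds hold, the larger of the two optimal rewards is at most $\widehat G_T+B(k)/\sqrt\varepsilon$. The smaller is at least $\widehat G_T-U_T$.

*Complexity.* Let $H(f,j)$ be the total weight of the $j$-element subsets of $\{f,\dots,n\}$, for $0\le j\le\kappa$. Then $H(f,0)=1$, and for $j\ge1$,

$$H(n+1,j)=0,\qquad H(f,j)=H(f+1,j)+w_fH(f+1,j-1).$$

Scan the channels in order. When $j\ge1$ channels remain to be chosen, take $f$ with probability $w_fH(f+1,j-1)/H(f,j)$. The probabilities along a scan telescope to $w_i/H(1,\kappa)=\pi_i$.

One forward pass computes the probability of visiting each state $(f,j)$, and hence every $\mu_f$ and $q_f$. The table has $O(\kappa n)$ entries, each computed in constant time. Exploration and the update (3) cost $O(n)$ per timeslot. ∎

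**Discussion.** If $L\le4\kappa\ln n$, then $B(\kappa)\le6\kappa\sqrt{Tn\ln n}$. This gives the constant 6 on both sides, where [11] has 6 and 14. If $L\le128k\ln n$, then $B(k)\le20k\sqrt{Tn\ln n}$, and Theorem 1 gives (1) with $U_T$ added. The calculation in [11] also produces a term depending on $\delta$, but absorbs it into the constant without stating a condition.

### B. Identical Updates

**Theorem 2.** *Let $k_s=k_r=k$. Suppose that both parties start from unit weights and apply (3) in every timeslot, with the same $\eta,\beta,\gamma$ and $\mathcal C$. Then, for any $\varepsilon\in(0,1]$, with probability at least $1-\delta$,*

$$|\Delta_T|\le k\sqrt{2TL}.$$

*Proof:* Both parties compute the same $y_{f,t}=R_ta_{f,t}s_{f,t}r_{f,t}+\beta$. By induction their weights agree, so $q^s_{f,t}=q^r_{f,t}$. Thus

$$g^s_{f,t}-g^r_{f,t}=R_ta_{f,t}(r_{f,t}-s_{f,t})$$

is a martingale difference in $[-1,1]$. By the Azuma–Hoeffding inequality [3], a sum of $T$ such differences exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2T)}$. So, with probability at least $1-\delta$, the two cumulative rewards of every channel differ by at most $\sqrt{2TL}$. Sum over the channels of a strategy and take maxima. ∎

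**Discussion.** For $\varepsilon=1$, this is the protocol of [11] with matched inputs. For $\varepsilon<1$, it drops the factor $R_t/\varepsilon$ from the sender's update. The bound implies (1) whenever $L\le200n\ln n$. The complexity is unchanged, and Lemma 1 still applies to both parties.

### C. The Surplus Cannot Be Dropped

**Theorem 3.** *Let $n=4$, $k_s=2$, $k_r=1$ and $\varepsilon=1$, with perfect sensing. Use (4) with a fixed $\delta$, and let $T\to\infty$.*

*(a) Suppose that all channels are idle. Let the jammer block all but channel 1 in the first $\lfloor T/2\rfloor$ timeslots, and all but channel 2 afterwards. Then $\mathbb P[\Delta_T\ge T/3]\to1$.*

*(b) There are a static jammer and independent Markov primary users, with transition probabilities depending on $T$, for which $\liminf\mathbb P[\Delta_T\ge T/4]>0.01$.*

Part (a) refutes the convergence claim in the non-stochastic model. Part (b) refutes (1) for $\delta\le0.01$, even with the traffic model and the simplest jammer of [11].

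*Proof:* Fix $1\le u\le v<T$. Let channel 1 be usable exactly for $t\le u$, channel 2 exactly for $t>v$, and channels 3 and 4 never. Let $M$ count the timeslots in which there is a usable channel and the receiver is not on it.

The sender's fixed strategy $\{1,2\}$ earns $u+(T-v)-M$. A fixed receiver strategy earns at most $\max\{u,T-v\}$. Therefore

$$
\Delta_T\ge\min\{u,T-v\}-M. \tag{8}
$$

We show that $\mathbb EM=O(\sqrt T\ln T)$, uniformly in $u$ and $v$.

Both covering families are partitions, so on either side $q_f=(1-\gamma)\mu_f+\gamma\kappa/4$, with $\gamma=8\eta$. Exchanging $h$ for $f$ in the strategies that contain $h$ but not $f$ shows that, for $c\ge1$,

$$
w_h\le cw_f\quad\Longrightarrow\quad\mu_h\le c\mu_f. \tag{9}
$$

In particular, equal weights give equal probabilities. Channels that have not yet been usable therefore keep equal weights.

*The sender chooses each of channels 1 and 2 with probability at least $1/5$.* Fix $f\in\{1,2\}$. If $w_f\le w_3$, then $q_f\le q_3$ and $g'_f\ge\beta/q_3=g'_3$, so $w_f/w_3$ does not decrease. In any timeslot this ratio shrinks by a factor of at most $e^{\eta\beta/q_3}\le e^{\beta/4}<2$. Hence $w_3=w_4\le2w_f$ at all times.

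The four marginals sum to 2 and each is at most 1, so (9) gives $2\le1+5\mu_f$. Thus $q^s_{f,t}\ge1/5$.

*The receiver does not forget channel 2.* Through timeslot $v$, its weights satisfy $w_2=w_3=w_4$. Put $\rho=w_2/w_1$. If $\rho\le1/T$ at the start of such a timeslot, then

$$
g'_2\ge\frac{\beta^r}{2\eta^r+1/T}\longrightarrow\sqrt{\frac{\ln(4/\delta)}{\ln4}}>1,
\qquad
g'_1\le\frac{1+\beta^r}{(1-\gamma^r)(1-3/T)}\longrightarrow1.
$$

For large $T$, therefore, $\rho$ does not decrease while $\rho\le1/T$. In any timeslot it shrinks by a factor of at most $e$, because $\eta g'_1\le8\eta/\gamma=1$. So $\rho\ge1/(eT)$ after timeslot $v$, and

$$\pi_{\{2\},v+1}=\frac{\rho}{1+3\rho}\ge\frac1{eT+3}.$$

*The receiver rarely misses.* Apply Lemma 1 to the receiver with $\alpha=1/T$, once on $[1,u]$ and once, conditionally on the past, on $[v+1,T]$. In each interval, compare with the usable channel $f$. Its initial probability under $\pi$ is at least $1/(eT+3)$, so the right side of (5) is $O(\sqrt T\ln T)$.

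The left side is $\sum_ts_{f,t}(1-r_{f,t})$. It never exceeds $T$, so its expectation is also $O(\sqrt T\ln T)$. The two parties draw independently given the past, whence

$$\mathbb E[s_{f,t}(1-r_{f,t})]\ge\tfrac15\,\mathbb E[1-r_{f,t}].$$

This proves $\mathbb EM=O(\sqrt T\ln T)$. By Markov's inequality, $\mathbb P[M>T/12]\to0$ uniformly in $u$ and $v$.

For (a), take $u=v=\lfloor T/2\rfloor$ in (8).

For (b), jam channels 3 and 4 permanently. Let $p_{01}$ and $p_{11}$ be the probabilities that a busy or an idle channel, respectively, is idle in the next timeslot. Start channel 1 idle, with $p_{11}=1-2/T$ and $p_{01}=0$. Start channel 2 busy, with $p_{01}=2/T$ and $p_{11}=1$.

The last idle time $u$ of channel 1 and the last busy time $v$ of channel 2 are independent geometric variables, and

$$
\mathbb P\Bigl[\tfrac T3\le u\le\tfrac T2\le v\le\tfrac{2T}3\Bigr]\longrightarrow(e^{-2/3}-e^{-1})(e^{-1}-e^{-4/3})>0.015.
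$$

Condition on such $u$ and $v$, and apply (8). ∎

### D. Counting Silent Timeslots

Label efficient prediction [8] also charges the learner for rounds in which it observes nothing. The theorems above do not need this convention, but the sender's bound stated in [11] holds under it too. Put

$$D_{i,t}=\sum_fa_{f,t}r_{f,t}\bigl(\mathbf 1\{f\in i\}-s_{f,t}\bigr).$$

**Proposition 1.** *Use (4), and suppose that $L\le4k_s\ln n$. With probability at least $1-\delta$,*

$$\max_{|i|=k_s}\sum_{t=1}^TD_{i,t}\le14k_s\sqrt{Tn\ln n/\varepsilon}.$$

*Proof:* Write $\gamma=\gamma^s=\sqrt{n\ln n/(\varepsilon T)}$. The claimed bound is $14k_s\gamma T$, which is trivial if $\gamma>1/3$. Otherwise $X_{i,t}=D_{i,t}/k_s-3\gamma$ lies in $[-2,2]$. Lemma 1 on the active timeslots gives, with probability at least $1-\delta/2$,

$$\sum_tR_tX_{i,t}\le3\varepsilon\gamma T\qquad\text{for all }i.$$

The coin $R_t$ is independent of $X_{i,t}$ and of the past. Averaging over it, and using $e^x\le1+x+x^2$ for $|x|\le1$, gives $\mathbb E\,e^{\gamma(\varepsilon-R_t)X_{i,t}}\le e^{4\varepsilon\gamma^2}$. There are $N\le n^{n-k_s}$ strategies, so $\ln(2N/\delta)\le4n\ln n=4\varepsilon\gamma^2T$. Markov's inequality and a union bound give, with probability at least $1-\delta/2$,

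$$\sum_t(\varepsilon-R_t)X_{i,t}\le8\varepsilon\gamma T\qquad\text{for all }i.$$

Adding the two bounds yields $\sum_tX_{i,t}\le11\gamma T$, which is the claim. ∎

## VI. Conclusion

The regret guarantees of [11] follow from one pathwise inequality and one standard supermartingale, and the same lemma serves both parties. They bound the reward distance up to the protocol's surplus over the best fixed strategies. The surplus term is unnecessary with equal numbers of radios and identical updates, but it cannot be removed in general.

We leave two restricted forms of the original claim undecided. The first is $k_s=k_r$ with the unmatched parameters (4). The second is convergence as $T\to\infty$ when the Markov transition probabilities are held fixed and the jammer is one of the four named in [11].

## References

[1] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *J. Mach. Learn. Res.*, 11:2785–2836, 2010.

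[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002.

[3] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19(3):357–367, 1967.

[4] F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[5] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 5(1):1–122, 2012.

[6] E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103(1):1–26, 2016.

[7] C. Guzmán, N. A. Mehta, and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

[8] A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *J. Mach. Learn. Res.*, 8:2369–2403, 2007.

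[9] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Proc. of NIPS*, 2015. arXiv:1506.03271.

[10] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *J. Mach. Learn. Res.*, 4:773–818, 2003.

[11] Q. Wang, H. Su, K. Ren, and K. Xing. Jamming-resistant multi-radio multi-channel opportunistic spectrum access in cognitive radio networks. Manuscript.
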